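# ONE REFLECTION EXPLAINS THE POLICY ADVANTAGE OF NEGATIVE PREDICTOR WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conflict-Disentangled Direct Preference Optimization (CD-DPO) relabels preference pairs using a signed combination of reward scores. Its main theorem computes, in a rotationally invariant model, the advantage of the trained policy over all same-sign combinations at equal update counts and KL divergence. The original proof decomposes the DPO loss and then analyzes the policy separately. We give a self-contained proof in which one classical reflection argument does both jobs. The DPO gradient and the policy mean are both averages of a vector weighted by a function of its score, and reflection cancels everything perpendicular to the scoring direction. The proof uses no loss decomposition and no second derivatives. It establishes the full theorem, for every positive step size and with only a first moment on the comparisons.

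## 1 INTRODUCTION

Direct Preference Optimization (DPO; Rafailov et al., 2023) learns the behaviors its labels favor, including unwanted ones. Anonymous (2026) propose CD-DPO, which predicts an unwanted behavior from frozen reward scores and reorders the training pairs accordingly. Their Theorem 1 shows that a predictor better aligned with the behavior than every same-sign predictor yields a better policy after any number of updates.

Their proof has two parts. One splits the loss into a radial term and a linear term to find the training trajectory. The other differentiates the policy's log normalizer twice to find the policy mean and its sign. An alternative to the first part exists in the classification literature, where Lin & Zhang (2021) compute the logistic gradient along the labeling direction for spherical data. This suggests a question: *do the trajectory and the policy need separate arguments at all?*

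We show that they do not. Our contributions are

- **One argument for training and evaluation.** We derive the whole theorem from two substitutions into a reflection identity, which we prove in three lines (Section 3 and Appendix B).
- **Fewer steps and weaker hypotheses.** We identify the steps removed from the earlier arguments. The proof needs no step-size bound or second moment, and it extends unchanged beyond the logistic loss (Section 4).

## 2 The Stylized Model

We recall the policy and training procedure of Anonymous (2026) (Section 2.1), and then the predictors being compared (Section 2.2).

### 2.1 Preliminaries

**Responses and policies.** Let $p\ge2$. A reference response $Z\in\mathbb R^p$ has a rotationally invariant law $P_0$, with $\Pr(Z=0)<1$ and $\mathbb E e^{\theta^\top Z}<\infty$ for every $\theta$. Writing $Z_1$ for its first coordinate, put

$$\Psi(t)=\log\mathbb E e^{tZ_1},\qquad M(t)=\Psi'(t),\qquad K(t)=tM(t)-\Psi(t).$$

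A unit vector $v$ represents the unwanted behavior. The policy and its performance are

$$\frac{dP_\theta}{dP_0}(z)=e^{\theta^\top z-\Psi(\|\theta\|)},\qquad J(\theta)=-\mathbb E_{P_\theta}[v^\top Z]. \tag{1}$$

**Comparisons and training.** The difference $X\in\mathbb R^p$ between two compared responses has a rotationally invariant law, with $\Pr(X=0)=0$ and $\mathbb E\|X\|<\infty$. Fix $\beta,\eta>0$. For a unit vector $d$ and labels $Y=\operatorname{sign}(d^\top X)$, population DPO is

$$\mathcal L_d(\theta)=\mathbb E\log\big(1+e^{-\beta Y\theta^\top X}\big),\qquad \theta_0=0,\qquad \theta_{k+1}=\theta_k-\eta\nabla\mathcal L_d(\theta_k). \tag{2}$$

Define a scalar sequence by

$$t_0=0,\qquad t_{k+1}=t_k+\eta g(t_k),\qquad g(t)=\beta\,\mathbb E\frac{|X_1|}{1+e^{\beta t|X_1|}}. \tag{3}$$

The original statement also assumes $\mathbb E\|X\|^2<\infty$ and $\eta\le4/(\beta^2\mathbb EX_1^2)$. We use neither condition.

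### 2.2 Predictors and corrected preferences

The rewards of a response $z$ are $Az$, where $A\in\mathbb R^{m\times p}$ has nonzero rows. Weights $w$ with $A^\top w\ne0$ define a predictor with direction $h(w)=A^\top w/\|A^\top w\|$. Correction at threshold zero prefers the response with the lower predictor output. The resulting iterates, denoted $\theta_k(w)$, are therefore those of (2) with $d=-h(w)$.

Let $\widehat w_c$ be the fitted weights, with $A^\top\widehat w_c\neq0$. Write $\widehat v=h(\widehat w_c)$ and $\theta_k^{\rm CD}=\theta_k(\widehat w_c)$. The same-sign competitors form the nonempty set $\mathcal W=\{w\in\mathbb R_+^m\cup\mathbb R_-^m:A^\top w\ne0\}$. Set

$$\chi=v^\top\widehat v,\qquad \gamma=\sup_{w\in\mathcal W}v^\top h(w),\qquad \mathcal B_\pm(k)=\sup_{w\in\mathcal W}J(\theta_k(w)).$$

The original paper writes $\gamma$ as a maximum. Attainment plays no role in the proof.

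## 3 FROM ONE REFLECTION TO THE POLICY ADVANTAGE

**Why one argument suffices.** Reflect a vector $W$ across the line spanned by a unit vector $d$. Its score $d^\top W$ is unchanged, and the midpoint of $W$ and its image lies on the line. For rotationally invariant $W$, this gives

$$\mathbb E[f(d^\top W)\,W]=\mathbb E[f(W_1)W_1]\,d. \tag{4}$$

At $\theta=td$, the negative DPO gradient is an average of this form with $W=X$, and its coefficient is $g(t)$. The policy mean is another with $W=Z$, and its coefficient is $M(t)$. Neither coefficient depends on $d$, so predictors differ only through their alignment with $v$.

**Theorem 1** (Policy advantage; Anonymous, 2026)**.** *In the model of Section 2, for every $k\ge1$, we have $\theta_k^{\rm CD}=-t_k\widehat v$, $\mathcal B_\pm(k)=\gamma M(t_k)$, and*

$$\boxed{J(\theta_k^{\rm CD})-\mathcal B_\pm(k)=(\chi-\gamma)M(t_k).} \tag{5}$$

*Moreover $M(t_k)>0$, so the advantage is strict whenever $\chi>\gamma$. Every policy in the comparison has KL divergence $K(t_k)$ from $P_0$.*

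Appendix B proves (4) and the theorem, using no result from the original paper.

## 4 Comparison with Earlier Arguments

**Baselines.** The only earlier complete proof we know is the original one. For a more demanding comparison, we also consider the shorter proof obtained by replacing its trajectory analysis with the formula of Lin & Zhang (2021). The original Lemmas C.1 and C.2 contain further results, including a Hessian bound and a variational characterization. Table 1 leaves these out because Theorem 1 does not need them.

Table 1: **Steps needed for Theorem 1.**

| Claim | Original proof | Original combined with Lin & Zhang | This proof |
|---|---|---|---|
| Iterates stay on a line | Compute $\mathbb E[YX]$ by symmetry; split off a $\log\cosh$ term; show that it is radial; differentiate it | Their gradient formula | Identity (4) |
| The increment is $\eta g(t)$ | Recombine the terms with a $\tanh$ identity | The same formula | The same substitution |
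| The mean is $M(t)d$ | Separate computation of the gradient of the radial log normalizer | As in the original | Identity (4) again |
| $M(t)>0$ | Identify $M'$ as a variance under the tilted law; show that it is nonzero; use $M(0)=0$ | As in the original | $s\sinh(ts)>0$ for $s\ne0$ |

**What is removed.** The loss decomposition relies on the logistic loss having a linear odd part. Our argument never uses that property, and it covers losses that lack it (Appendix B.3). The separate analysis of the policy also disappears, since the symmetry step already needed for the trajectory supplies the mean.

**Limitation.** Identity (4) is classical, and its application to the gradient recovers Lin and Zhang's formula. Our contribution is the reduction of the whole theorem to this identity. The saving over the combined proof is smaller than the saving over the original and consists of the last two rows of Table 1. We do not reprove the original paper's robustness bounds, which use its decomposition away from the line.

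## 5 Conclusion

In the stylized CD-DPO model, training and evaluation both weight a rotationally invariant vector by a function of one score. A single reflection therefore determines the trajectory and the policy mean, and with them the KL divergence and the exact advantage over same-sign predictors.

## A Related Work

We place the proof among results on spherical symmetry, logistic training, and preference conflicts.

### A.1 Spherical laws and single-index regression

Eaton (1986) characterizes integrable spherical laws by the vanishing conditional mean of any projection given a perpendicular one. Identity (4) is the elementary direction of that characterization in integrated form. Brillinger (1982) and Li & Duan (1989) use linear conditional means to show that regression recovers a direction despite a misspecified link. We apply the same idea to both the comparison law and the reference policy.

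### A.2 Logistic gradient descent under symmetry

Lin & Zhang (2021, Proposition 3 and Remark 1) give equation (6) below for $\beta=1$ and observe that gradient methods started at zero follow the labeling direction. Meng et al. (2025) split the population logistic loss into radial and linear terms for data uniform on a sphere. In the separable case they prove directional convergence for every step size. The freedom in step size is thus already known for the trajectory. These results concern classifiers and do not address the induced policy.

### A.3 Conflicting preference signals

CD-DPO, the model, and Theorem 1 are due to Anonymous (2026). Their Lemma C.2 also contains the case $f=\operatorname{sign}$ of (4), proved by symmetry. Allowing a general weight $f$ is what makes their remaining computations unnecessary here. Liu & Yan (2026) bound the one-step drift of a constraint cost under DPO when scores and preferences disagree. Theorem 1 instead gives an exact comparison along the whole trajectory in a symmetric model.

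## B PROOFS

Section B.1 records routine facts about the model. Section B.2 proves the reflection identity and Theorem 1, and Section B.3 treats other losses.

### B.1 Conventions and integrability

**Symmetry.** Let $W$ be rotationally invariant in $\mathbb R^p$. Since $p\ge2$, rotations act transitively on spheres, so every unit projection of $W$ has the law of $W_1$. The characteristic function of $W$ is then radial, so its law is invariant under all orthogonal maps. Also, $W_1=0$ almost surely would force $W=0$ almost surely. Hence $X_1$ and $Z_1$ are symmetric, and neither is almost surely zero.

**Ties.** The probability $\Pr(d^\top X=0)$ is the same for all $d\ne0$. Averaging over an independent standard Gaussian $d$ shows that it equals $\Pr(X=0)=0$. The labels assigned to ties are therefore irrelevant.

**Differentiation.** The integrand in (2) equals $\log 2$ at zero and has gradient of norm at most $\beta\|X\|$. For $a>0$, the bound $e^{a\|z\|}\le\sum_{\sigma\in\{\pm1\}^p}e^{a\sigma^\top z}$ gives $\mathbb Ee^{a\|Z\|}<\infty$. Thus all expectations below are finite, and dominated convergence permits differentiating $\mathcal L_d$ and $\mathbb Ee^{tZ_1}$ under the expectation.

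### B.2 From reflection to the trained policy

**Lemma B.1** (Reflection identity)**.** *Let $W$ be rotationally invariant, $d$ a unit vector, and $f$ a Borel function such that $f(d^\top W)W$ is integrable. Then (4) holds.*

*Proof.* Put $S=d^\top W$ and $W'=2Sd-W$. The map $2dd^\top-I$ is orthogonal, so $W'$ has the law of $W$. Since also $d^\top W'=S$, we have $\mathbb E[f(S)W]=\mathbb E[f(S)W']$. Averaging these two expressions gives

$$\mathbb E[f(S)W]=\mathbb E\Big[f(S)\frac{W+W'}2\Big]=\mathbb E[f(S)S]\,d=\mathbb E[f(W_1)W_1]\,d.\qquad\square$$

*Proof of Theorem 1.* Fix a unit vector $d$ and $t\ge0$. At $\theta=td$, the margin $Y\theta^\top X$ equals $t|d^\top X|$. Apply Lemma B.1 first to $X$ and then to $Z$:

$$-\nabla\mathcal L_d(td)=\mathbb E\left[\frac{\beta\operatorname{sign}(d^\top X)}{1+e^{\beta t|d^\top X|}}\,X\right]=g(t)\,d, \tag{6}$$

$$\mathbb E_{P_{td}}Z=\mathbb E\big[e^{td^\top Z-\Psi(t)}Z\big]=\frac{\mathbb E[Z_1e^{tZ_1}]}{\mathbb Ee^{tZ_1}}\,d=M(t)\,d. \tag{7}$$

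By (6) and induction, the iterates of (2) are $\theta_k=t_kd$. By (1) and (7),

$$D_{\rm KL}(P_{td}\|P_0)=\mathbb E_{P_{td}}[td^\top Z-\Psi(t)]=K(t).$$

Taking $d=-h(w)$ shows that every predictor satisfies

$$\theta_k(w)=-t_kh(w),\qquad J(\theta_k(w))=M(t_k)\,v^\top h(w),\qquad D_{\rm KL}(P_{\theta_k(w)}\|P_0)=K(t_k). \tag{8}$$

Since $X_1$ is not almost surely zero, $g>0$, and so $t_k>0$ for $k\ge1$. Since $Z_1$ is symmetric and not almost surely zero,

$$M(t)=e^{-\Psi(t)}\,\mathbb E[Z_1\sinh(tZ_1)]>0\qquad(t>0).$$

The supremum of $J(\theta_k(w))$ over $\mathcal W$ is therefore $\gamma M(t_k)$. Setting $w=\widehat w_c$ in (8) gives $\theta_k^{\rm CD}=-t_k\widehat v$ and $J(\theta_k^{\rm CD})=\chi M(t_k)$. The difference of the two performances is (5). $\square$

### B.3 Relaxing the loss and step sizes

**Corollary B.2** (General margin losses)**.** *Let $\ell$ be continuously differentiable with a bounded, strictly negative derivative. Train every predictor on $\mathbb E\,\ell(Y\theta^\top X)$ with a common sequence of step sizes $\eta_k>0$. Then Theorem 1 holds with*

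$$t_0=0,\qquad t_{k+1}=t_k-\eta_k\,\mathbb E\big[|X_1|\,\ell'(t_k|X_1|)\big].$$

*Proof.* Boundedness of $\ell'$ permits differentiation under the expectation. The weight in (6) becomes $f(s)=-\operatorname{sign}(s)\,\ell'(t|s|)$. Lemma B.1 then gives the stated recursion, whose increments are positive. The rest of the proof does not involve the loss. $\square$

For example, the corollary covers the sigmoid loss $\ell(s)=1/(1+e^s)$, which is nonconvex and has a nonlinear odd part.
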